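# The worst-case error of logistic regression and other convex classifiers compared to normal discriminant analysis under low class-conditional noise

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H30, 62F35, 62C20

**Keywords:** Class noise; Misclassification rate; Convex loss; Minimax bias

## Abstract

Consider two normal populations with a common covariance matrix, fixed priors $\pi_0\le\pi_1$ and Mahalanobis separation $\Delta\ge1$. Class-conditional noise flips a training label with overall probability at most $\varepsilon$. We study the large-sample excess error of linear classifiers that ignore the noise, in the worst case over $\Delta$ and the flipping rates, as $\varepsilon\to0$. For normal discriminant analysis it has order $\varepsilon^2$. For logistic regression it is asymptotic to $\frac1{16}(2+\lambda)^2\varepsilon/\log(1/\varepsilon)$, where $\lambda=\log(\pi_1/\pi_0)$. No convex margin loss with the logit link has a smaller constant. If the priors are unequal, no convex margin loss of at most exponential growth improves the order, even when it is chosen with full knowledge of the populations and the noise. The exact constant for the best such choice is $e^{-2}\pi_1\{\lambda-2(\pi_1-\pi_0)\}$.

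## 1. Introduction

Training labels often come from an imperfect source whose chance of error depends on the true class. This is called class-conditional classification noise (CCC-Noise). When the errors are thought to be rare, it is common to fit a classifier as if there were none. One would then like a bound on the resulting damage that holds whatever the separation of the populations.

For normal populations and correct labels, Efron [1] compared normal discriminant analysis (NDA) with logistic regression (LR). Mislabeled samples were studied by Lachenbruch [2] and by Michalek and Tripathi [3]. Bi and Jeske [4] derived the limiting distributions of both error rates under CCC-Noise. From numerical evaluation of their formulas, they concluded that low noise has little effect on either limiting error rate, and that noise improves the efficiency of LR relative to NDA. Their graphs also show a larger limiting error for LR once the populations are well separated. Later, Cannings et al. [5] analysed the inconsistency of NDA under homogeneous noise. Lee and Wang [6] extended Efron's comparison to other convex losses and examined mislabeling numerically. Buna et al. [7] obtained minimax rates for the logistic loss with equal priors and equal flipping rates, a case in which the limiting boundary is unbiased.

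A separate literature gives lower bounds for convex losses. Long and Servedio [8] showed that random label noise defeats every convex potential, using a finitely supported distribution adapted to the potential. For adversarial labels with optimal error $\varepsilon$, Diakonikolas et al. [9] proved a lower bound of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ for convex losses with Gaussian features. Ji et al. [10] proved one of order $\sqrt\varepsilon$ for LR on a specially constructed distribution. Ben-David et al. [11] found the hinge loss essentially optimal among convex losses in a distribution-free margin setting. These constructions use the freedom to place the features or the wrong labels, which the normal model with CCC-Noise does not allow. We know of no earlier lower bound for all convex margin losses in that model, and of no sharp comparison of the limiting errors of LR and NDA that is uniform in the separation.

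We obtain both for the criterion of [4], with fixed priors, separation at least one, and noise level $\varepsilon\to0$. The worst-case excess error has order $\varepsilon^2$ for the generative classifier and order $\varepsilon/\log(1/\varepsilon)$ for its discriminative counterpart. We then ask how much a different convex margin loss can recover. Among losses with the logit link, LR is asymptotically minimax, constant included. Among all convex margin losses of at most exponential growth, only a constant factor can be gained when the priors are unequal. In each lower bound, a single model defeats all the losses at once, and one dimension suffices.

Section 2 defines the model and the classifiers. Section 3 derives the three worst-case results. They are compared in Section 4 and summarized in Section 5. The longer proofs are in the appendices.

## 2. NDA, LR and convex classifiers under CCC-Noise

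The procedures considered here are affine equivariant. As in [1,4], we may therefore work in the standard situation

$$
\mathbf X\mid Y=j\ \sim\ \mathrm{MVN}_p\big((2j-1)m\,\mathbf e_1,\ \mathbf I\big),\qquad P(Y=j)=\pi_j,\qquad j=0,1,
$$

where $m=\Delta/2$ and $\mathbf e_1$ is the first coordinate vector. The dimension $p\ge1$ is arbitrary. The priors are fixed, with $0<\pi_0\le\pi_1$, and $\lambda=\log(\pi_1/\pi_0)$.

Given $Y=j$, the observed label $\tilde Y$ equals $j$ with probability $\theta_j$, independently of $\mathbf X$. Put $\varepsilon_j=\pi_j(1-\theta_j)$, so that $P(\tilde Y\ne Y)=\varepsilon_0+\varepsilon_1$. The models with noise level at most $\varepsilon$ form the set

$$
\mathcal P_\varepsilon=\{(\Delta,\varepsilon_0,\varepsilon_1):\ \Delta\ge1,\ \varepsilon_0,\varepsilon_1\ge0,\ \varepsilon_0+\varepsilon_1\le\varepsilon\}.
$$

A linear rule chooses population 1 when $\alpha+\boldsymbol\beta'\mathbf X>0$. Its error rate ER is measured against the true label. The *asymptotic error rate bias* (AERB) of a procedure is the error rate of its large-sample limit minus the Bayes error rate [4].

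NDA substitutes the proportions, means and pooled covariance matrix of the observed classes into the Bayes rule. The classifier based on a margin loss $\ell$ minimizes the empirical version of

$$
R_\ell(\alpha,\boldsymbol\beta)=E\,\ell\big((2\tilde Y-1)(\alpha+\boldsymbol\beta'\mathbf X)\big).
$$

We consider two classes of losses.

* The class $\mathcal C$ consists of all convex, non-affine $\ell:\mathbb R\to\mathbb R$ with $|\ell(s)|\le Ae^{A|s|}$ for some $A=A(\ell)$. It contains the hinge and squared losses.
* The subclass $\mathcal C_0$ consists of the differentiable members with $\ell'<0$ and $\ell'(-s)=e^s\ell'(s)$. These losses have the *logit link*: their conditional risk is minimized at the log odds, so without noise they yield the Bayes rule (see [12,13]). Examples are the LR loss $\log(1+e^{-s})$ and the boosting loss $e^{-s/2}$.

We define $\mathrm{AERB}(\ell)$ as the smallest excess error rate among the minimizers of $R_\ell$, and as $+\infty$ if there is no minimizer. Every loss used in an upper bound below has a unique minimizer.

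Throughout, $N=\log(1/\varepsilon)$ and limits are taken as $\varepsilon\to0$. The letters $c,C$ denote positive constants that do not vary along the sequence under consideration. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

## 3. Worst-case bias of error rate

Consider the rule that chooses population 1 when $X_1>\tau$, and put

$$
m_0=m+\tau,\qquad m_1=m-\tau,\qquad z=m\tau+\lambda/2,\qquad F=\sqrt{\pi_0\pi_1}\,\phi(m).
$$

The Bayes rule has $z=0$. The error rate is $\sum_j\pi_j\Phi(-m_j)$, and

$$
\pi_1\phi(m_1)=Fe^{z-\tau^2/2},\qquad \pi_0\phi(m_0)=Fe^{-z-\tau^2/2}. \tag{1}
$$

Differentiating in $\tau$ shows that the excess error rate equals

$$
\mathcal E(z)=\frac{2F}{m}\int_0^z e^{-(\zeta-\lambda/2)^2/(2m^2)}\sinh\zeta\,d\zeta .
$$

Thus $\mathcal E$ increases with $|z|$ on each side of zero, and

$$
\mathcal E(z)\le \frac Fm z^2\cosh z,\qquad\quad \mathcal E(z)=(1+o(1))\frac Fm z^2\quad\text{if } m\to\infty,\ z\to0. \tag{2}
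$$

On the event $\tilde Y=j$, the signed distance $(2\tilde Y-1)(X_1-\tau)$ has subdensity

$$
q_j(x)=Q_j(x)+\varepsilon_{1-j}\,\phi(x+m_{1-j}),\qquad Q_j(x)=(\pi_j-\varepsilon_j)\,\phi(x-m_j).
$$

The correctly labeled parts satisfy

$$
Q:=Q_0+Q_1=2\tilde F\cosh(\tilde z-\tau x)\,e^{mx-x^2/2},\qquad Q_1-Q_0=Q\tanh(\tilde z-\tau x), \tag{3}
$$

where $\tilde F=F\sqrt{\theta_0\theta_1}\,e^{-\tau^2/2}$ and $\tilde z=z+\frac12\log(\theta_1/\theta_0)=z+O(\varepsilon)$.

The first lemma reduces every convex classifier to such a rule. Its statement about the direction is the argument of Li and Duan [14].

**Lemma 1.** *Let $\ell\in\mathcal C$ and let $(\alpha,\boldsymbol\beta)$ minimize $R_\ell$. Then $\boldsymbol\beta=t\mathbf e_1$ for some $t$. If $t\le0$, then $\mathrm{ER}\ge\pi_0$. If $t>0$, the threshold $\tau=-\alpha/t$ and the nonincreasing function $w(x)=-\ell'(tx)$ satisfy*

$$
\int w\,(q_1-q_0)\,dx=0,\qquad \int x\,w\,(q_0+q_1)\,dx=0. \tag{4}
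$$

*Conversely, if (4) holds with $t>0$, then $(-t\tau,t\mathbf e_1)$ minimizes $R_\ell$.*

**Proof.** The variable $\sum_{i\ge2}\beta_iX_i$ is centered normal and independent of $(X_1,\tilde Y)$. Since $\ell$ is not affine, Jensen's inequality shows that deleting this variable strictly lowers the risk unless it is zero.

If $t\le0$, the region assigned to population 1 is at least as likely under population 0 as under population 1. This gives $\mathrm{ER}\ge\pi_0$.

If $t>0$, the growth condition permits differentiation under the expectation. Equations (4) then say that the gradient in $(\alpha,t)$ vanishes, which by convexity characterizes a minimum. □

### 3.1. Worst-case bias of error rate of NDA

The benchmark follows quickly from the limits computed in [4].

**Theorem 1.** *For all sufficiently small $\varepsilon$,*

$$
c\,\varepsilon^2\le\sup_{\mathcal P_\varepsilon}\mathrm{AERB}(\mathrm{NDA})\le C\varepsilon^2 .
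$$

**Proof.** The observed classes have probabilities $\tilde\pi_j=\pi_j-\varepsilon_j+\varepsilon_{1-j}$. In the first coordinate, their means and pooled variance are

$$
\nu_1=m\Big(1-\frac{2\varepsilon_0}{\tilde\pi_1}\Big),\qquad 
\nu_0=-m\Big(1-\frac{2\varepsilon_1}{\tilde\pi_0}\Big),\qquad 
V=1+4m^2\sum_j\varepsilon_j\Big(1-\frac{\varepsilon_j}{\tilde\pi_{1-j}}\Big).
$$

The other coordinates receive zero weight. The limiting threshold is

$$
\tau=\frac{\nu_0+\nu_1}2-\frac{V\log(\tilde\pi_1/\tilde\pi_0)}{\nu_1-\nu_0}.
$$

Hence $|z|\le C\varepsilon m^2$ for all $m\ge1/2$, and (2) gives

$$
\mathrm{AERB}(\mathrm{NDA})\le C\varepsilon^2m^3Fe^{C\varepsilon m^2}. \tag{5}
$$

For small $\varepsilon$, this is $O(\varepsilon^2)$ uniformly in $m$.

For the lower bound take $\varepsilon_0=\varepsilon$ and $\varepsilon_1=0$. The derivative of $z$ at $\varepsilon=0$ is $-m^2(1/\pi_1+2\lambda)$ plus a term free of $m$. Fix an $m$ for which this is nonzero. Then $\mathcal E(z)\ge c\varepsilon^2$. □

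### 3.2. Worst-case bias of error rate of LR

Define

$$
K_1=\frac{(2+\lambda)^2}{16}.
$$

The next lemma bounds the bias of LR and locates the models in which it can be large.

**Lemma 2.** *Consider a sequence of models in $\mathcal P_\varepsilon$, with $\varepsilon\to0$, along which $\mathrm{AERB}(\mathrm{LR})\,N/\varepsilon$ is bounded away from zero. Then*

$$
m^2\sim2N,\qquad c\,\varepsilon/m\le F\le C\varepsilon m^3,\qquad \mathrm{AERB}(\mathrm{LR})\le(K_1+o(1))\,\varepsilon/N .
$$

**Proof.** See Appendix A. □

The matching example flips labels only in population 0.

**Lemma 3.** *Let $\varepsilon_0=\varepsilon$ and $\varepsilon_1=0$, and let $m$ solve $F=\varepsilon m^2$. Then*

$$
\inf_{\ell\in\mathcal C_0}\mathrm{AERB}(\ell)\ge(K_1-o(1))\,\varepsilon/N .
$$

**Proof.** See Appendix B. □

**Theorem 2.** *For fixed priors, as $\varepsilon\to0$,*

$$
\sup_{\mathcal P_\varepsilon}\mathrm{AERB}(\mathrm{LR})
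\ \sim\ \inf_{\ell\in\mathcal C_0}\sup_{\mathcal P_\varepsilon}\mathrm{AERB}(\ell)
\ \sim\ \sup_{\mathcal P_\varepsilon}\inf_{\ell\in\mathcal C_0}\mathrm{AERB}(\ell)
\ \sim\ K_1\frac{\varepsilon}{\log(1/\varepsilon)} .
$$

**Proof.** The first three quantities are in nonincreasing order. Lemma 2 bounds the first from above, and Lemma 3 bounds the third from below. □

### 3.3. Worst-case bias of error rate of the best convex classifier

We now drop the requirement on the link. Fix a model and a threshold $\tau$ with $\int x(q_0+q_1)\,dx>0$, and define

$$
k=\frac{\int(q_1-q_0)\,dx}{\int x(q_0+q_1)\,dx},\qquad 
G(y)=\int_{-\infty}^y\{q_1-q_0-kx(q_0+q_1)\}\,dx .
$$

Then $G(\pm\infty)=0$. The function $G$ involves no loss, but its sign tells us whether a convex loss can produce $\tau$. The underlying fact is the classical representation of a convex function as an affine function plus a mixture of hinges.

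**Lemma 4.**

*(a) If $G(y)>0$ for every $y$, then no $\ell\in\mathcal C$ has a minimizer with positive slope and threshold $\tau$.*

*(b) If $G(y)=0$ for some $y>0$, then for a suitable $\delta$ the loss $\ell(s)=(y-s)_++\delta s$ has the unique minimizer $(-\tau,\mathbf e_1)$.*

**Proof.** (a) Equations (4) imply $\int wG'\,dx=0$. Since $G$ has Gaussian tails, integration by parts gives $\int G\,d(-w)=0$. This is impossible, because $d(-w)$ is a nonzero positive measure.

(b) Take $t=1$, so that $w(x)=1\{x<y\}-\delta$. Choose $\delta$ to satisfy the second equation in (4). Since $\int wG'\,dx=G(y)=0$, the first equation holds too. The Hessian of the risk in $(\alpha,t)$ is a positive combination of the outer products of $(1,\tau+y)$ and $(1,\tau-y)$. It is positive definite, so the minimizer is unique. □

For the rest of this section assume $\lambda>0$, and put

$$
\kappa=\pi_1-\pi_0=\tanh(\lambda/2),\qquad \gamma=\lambda/2-\kappa>0 .
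$$

Write $G=G_c+G_f$, separating the correct and the flipped labels. Both terms vanish at $-\infty$, and by (3),

$$
G_c'=QT,\qquad T(x)=\tanh(\tilde z-\tau x)-kx,
$$

$$
G_f'=\varepsilon_0(1-kx)\,\phi(x+m_0)-\varepsilon_1(1+kx)\,\phi(x+m_1).
$$

**Lemma 5.** *Suppose $m^2\sim2N$. Uniformly for $|m^2z|\le C\log m$, $|v|\le C\log m$ and $y\ge-m/3$, we have $km=\kappa+O(m^{-2})$ and*

$$
G_f(y)=2(\pi_1\varepsilon_0-\pi_0\varepsilon_1)+o(\varepsilon),\qquad 
G_c(v/m)=\frac{2F}{m^3}\,e^v\{m^2z+\gamma(v-1)+o(1)\}. \tag{6}
$$

**Proof.** Here $\tau=O(1/m)$, and $\varepsilon$ is smaller than any power of $1/m$. The numerator of $k$ is $\kappa+O(\varepsilon)$ and its denominator is $m-\kappa\tau+O(\varepsilon m)$. This gives the estimate for $k$.

Next, $G_f(\infty)=\varepsilon_0(1+km_0)-\varepsilon_1(1-km_1)$, while $\int_{-m/3}^\infty|G_f'|\,dx=o(\varepsilon)$. This gives the first formula in (6).

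Finally,

$$
G_c(v/m)=\frac{2\tilde F}{m^3}\int_{-\infty}^v m^2T(s/m)\cosh(\tilde z-\tau s/m)\,e^{-s^2/(2m^2)}\,e^s\,ds .
$$

For $|s|\le\log^2m$, the identity $-m\tau=\lambda/2-z$ gives

$$
m^2T(s/m)=m^2z+\gamma s+O(1/m). \tag{7}
$$

On this range the hyperbolic cosine, the Gaussian factor and $\tilde F/F$ are all $1+O(1/m)$. For $s<-\log^2m$ the integrand is $O(|s|e^{s/2})$, and it contributes $o(e^v)$. Integrating $(m^2z+\gamma s)e^s$ completes the proof. □

**Lemma 6.** *Let $\varepsilon_0=\varepsilon$ and $\varepsilon_1=0$, and let $m$ solve $F=e^{-2}\pi_1\varepsilon m^3/\gamma$. Fix $0<b<2$. For all sufficiently small $\varepsilon$, every threshold with $m^2|z|\le b\gamma$ has $G>0$ on the whole line.*

**Proof.** See Appendix C. □

**Theorem 3.** *For fixed priors $\pi_0<\pi_1$, as $\varepsilon\to0$,*

$$
\sup_{\mathcal P_\varepsilon}\ \inf_{\ell\in\mathcal C}\mathrm{AERB}(\ell)\ \sim\ K_2\frac{\varepsilon}{\log(1/\varepsilon)},\qquad 
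K_2=e^{-2}\pi_1\{\lambda-2(\pi_1-\pi_0)\}>0 .
$$

**Proof.** Note that $K_2=2e^{-2}\pi_1\gamma$.

*Lower bound.* Take the model of Lemma 6. It has $m^2\sim2N$, and its Bayes error rate tends to zero. By Lemmas 1, 4(a) and 6, every minimizer of every loss in $\mathcal C$ has either $\mathrm{ER}\ge\pi_0$ or $m^2|z|>b\gamma$. By (2), its excess error rate is at least

$$
(1-o(1))\frac{Fb^2\gamma^2}{m^5}=(1-o(1))\frac{b^2}{4}\,K_2\frac\varepsilon N .
$$

Now let $b\uparrow2$.

*Upper bound.* It suffices to show that every sequence of models has a subsequence along which the bound holds. If $\mathrm{AERB}(\mathrm{LR})=o(\varepsilon/N)$ along a subsequence, use LR. Otherwise Lemma 2 gives $m^2\sim2N$ and

$$
cm^{-4}\le\rho:=\frac F{\varepsilon m^3}\le C .
$$

Put $\eta=(\pi_1\varepsilon_0-\pi_0\varepsilon_1)/\varepsilon\in[-\pi_0,\pi_1]$. Pass to a subsequence with $\rho\to\rho_*$ and $\eta\to\eta_*$.

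Let $0<v\le C\log m$ be such that $e^{-v}/\rho$ stays bounded. By (6) and the intermediate value theorem, there is a threshold with $G(v/m)=0$ and

$$
m^2z=-\gamma(v-1)-\eta e^{-v}/\rho+o(1).
$$

Lemma 4(b) supplies a loss with this threshold. By (2), its AERB is $(1+o(1))\,\rho\,(m^2z)^2\,\varepsilon/(2N)$. It remains to choose $v$ so that $\limsup\rho(m^2z)^2\le2K_2$.

* If $\rho_*=0$, take $v=\log(1/\rho)$. Then $\rho(m^2z)^2=O(\rho\log^2\rho)\to0$.
* If $\rho_*>0$ and $\eta_*\le\gamma\rho_*$, let $v$ decrease to the root $v_*\ge0$ of $(1-v_*)e^{v_*}=\eta_*/(\gamma\rho_*)$. Then $m^2z\to0$.
* If $\rho_*>0$ and $\eta_*>\gamma\rho_*$, take $v=\log\{\eta_*/(\gamma\rho_*)\}$. Then $m^2z\to-\gamma v$, and
$$
\rho(m^2z)^2\to\eta_*\gamma v^2e^{-v}\le4e^{-2}\pi_1\gamma=2K_2 .\qquad\square
$$

## 4. Comparison and discussion

At any fixed separation, both NDA and LR have AERB of order at most $\varepsilon^2$. Theorems 1 and 2 show that both biases vanish uniformly over $\Delta\ge1$, which supports the observation in [4] about low noise. Only NDA keeps the quadratic rate uniformly. The least favorable models for LR have $\Delta^2\sim8\log(1/\varepsilon)$, so the difference in order cannot be seen at a fixed $\Delta$.

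The relative efficiency of LR used in [4] is the mean squared excess error of NDA divided by that of LR. As the sample size grows, it tends to $\{\mathrm{AERB}(\mathrm{NDA})/\mathrm{AERB}(\mathrm{LR})\}^2$ whenever the denominator is positive. In the model of Lemma 3, (5) shows that this limit is $O(\varepsilon^4\log^7(1/\varepsilon))$. The favorable picture of LR that [4] found at moderate separations and sample sizes therefore does not hold uniformly, even for equal priors and arbitrarily low noise.

Table 1 shows how much a change of loss can gain. The constant $K_2$ allows the loss to depend on the true model. For a loss in $\mathcal C$ that may depend only on $\varepsilon$ and the priors, the best worst-case constant lies between $K_2$ and $K_1$. We have not determined it.

**Table 1.** Coefficients of $\varepsilon/\log(1/\varepsilon)$ in the worst-case AERB.

| $\pi_1$ | 0.5 | 0.7 | 0.9 | 0.99 |
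|---|---|---|---|---|
| LR, and the best loss in $\mathcal C_0$ | 0.250 | 0.507 | 1.101 | 2.718 |
| Best loss in $\mathcal C$ for each model | 0 | 0.0045 | 0.073 | 0.353 |

Unequal priors are necessary in Theorem 3. If $\pi_0=\pi_1$, the loss $(1-s)^2$ gives

$$
z=\frac{2(\varepsilon_1-\varepsilon_0)(1+m^2)}{1-2\varepsilon_0-2\varepsilon_1}.
$$

The proof of Theorem 1 then bounds its AERB by $C\varepsilon^2$, which accounts for the zero in the table.

For small $\varepsilon$, NDA and LR both find the correct direction, so the gap between them comes entirely from the threshold. The lower bounds concern rules that obtain this threshold from a convex margin loss. They do not cover a separately estimated intercept, nonconvex losses, or label-dependent corrections such as those of Natarajan et al. [15]. They also measure absolute excess error. In the models of Lemmas 3 and 6, the Bayes error rate exceeds $\varepsilon/\log(1/\varepsilon)$ by a power of $\log(1/\varepsilon)$.

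## 5. Summary

For two homoscedastic normal populations with fixed priors and $\Delta\ge1$, ignoring CCC-Noise of level $\varepsilon\to0$ costs NDA a worst-case excess error of order $\varepsilon^2$. The corresponding cost for LR is $(K_1+o(1))\,\varepsilon/\log(1/\varepsilon)$.

No convex margin loss with the logit link improves $K_1$. With unequal priors, the best loss in $\mathcal C$ for each model lowers the constant to $K_2$ and leaves the order unchanged. These statements concern large-sample limits. Finite samples, and priors that vary with $\varepsilon$, are not treated here.

## Appendix A. Proof of Lemma 2

Let $\sigma(s)=1/(1+e^{-s})$. For a slope $t>0$ define

$$
p_v(x)=\sigma(-tx)\,e^{vx-x^2/2},\qquad L(v)=\int p_v\,dx,\qquad H(v)=\phi(v)L(v)=E\,\sigma(-t(v+Z)).
$$

Put $g=L'/L$ and $h=-H'/H=v-g$. The density $p_v/L(v)$ has mean $g(v)$ and variance $g'(v)$. A convolution of log-concave functions is log-concave [16], so $H$ is log-concave. Together with $\sigma'=\sigma(1-\sigma)$, this gives

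$$
0\le g'\le1,\qquad 0\le h'\le1,\qquad 0<h<t. \tag{8}
$$

**Step 1: a convolution inequality.** We claim that for all $t>0$ and all $v$,

$$
L(v)\ge e^{-4/t^2}\,g(v)\,e^{g(v)^2/6}. \tag{9}
$$

For $s>0$, direct calculation gives

$$
p_v(x)\,p_v(s-x)=\frac{s\,e^{vs-s^2/2}}{e^{ts}-1}\cdot e^{x(s-x)}\cdot\frac{\sigma(tx)-\sigma(t(x-s))}{s}.
$$

The last factor is the density of the sum $U$ of a uniform variable on $[0,s]$ and an independent centered logistic variable with scale $1/t$. Since $EU=s/2$ and $\operatorname{Var}U\le s^2/12+4/t^2$, we have $E\,U(s-U)\ge s^2/6-4/t^2$. Jensen's inequality and $1/(e^{ts}-1)\ge\sigma(-ts)$ now give

$$
(p_v*p_v)(s)\ge e^{-4/t^2}\,s\,e^{s^2/6}\,p_v(s).
$$

Integrate over $s>0$. The left side contributes at most $L(v)^2$. Jensen's inequality for the convex function $s_+e^{s^2/6}$ then proves (9).

**Step 2: the likelihood equations.** Put $S=\varepsilon_0+\varepsilon_1$ and $D=\varepsilon_1-\varepsilon_0$. The logistic risk is smooth and coercive, with positive definite Hessian. When $S=0$ its minimizer is the Bayes rule, so $S>0$ along our sequence.

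If $m$ were bounded along a subsequence, the implicit function theorem would give $z=O(\varepsilon)$ and $\mathrm{AERB}=O(\varepsilon^2)$. This contradicts the hypothesis, so $m\to\infty$.

The risk at $(0,s\mathbf e_1/m)$ is $E\,\ell(s+sZ/m)+Ss$. Taking $s$ large shows that the minimal risk tends to zero. The risk of any rule is at least $\min(\theta_0,\theta_1)(\log2)\,\mathrm{ER}$. Hence $\mathrm{ER}\to0$, which implies $t>0$ and $m_0,m_1\to\infty$.

Let $M_j=\pi_jH(m_j)$. Since $w(x)=\sigma(-tx)=1-w(-x)$, equations (4) become

$$
M_1-M_0=D,\qquad \sum_jM_j\,g(m_j)=\sum_j\varepsilon_jm_j=Sm-D\tau. \tag{10}
$$

With $r=M_0-\varepsilon_0=M_1-\varepsilon_1$, the second equation can be written

$$
\sum_jM_j\,h(m_j)=2mr. \tag{11}
$$

**Step 3: $m\tau=O(1)$ and $t\to\infty$.** Name the two indices $a,b$ so that $m_a\le m_b$. Then $m_b-m_a=2|\tau|$ and

$$
\frac{M_b}{M_a}=\frac{\pi_b}{\pi_a}\exp\Big(-\int_{m_a}^{m_b}h\Big). \tag{12}
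$$

From $\Phi(-m_a)\ge\mathrm{ER}\ge c\varepsilon/N$ we get $m_a^2\le(2+o(1))N$.

Suppose first that $M_a\le2\varepsilon$. Since $H(0)=1/2$ and $h$ is nondecreasing, $H(m_a)\ge\frac12e^{-m_ah(m_a)}$. Thus $m_ah(m_a)\ge N-C$, and eventually $h(m_a)\ge m_a/3$. By (11), $M_ah(m_a)\le2mM_b$. Combining this with (12) and $m=m_a+|\tau|$ gives

$$
e^{2|\tau|m_a/3}\le C(1+|\tau|/m_a).
$$

Therefore $|\tau|m_a=O(1)$ and $m\sim m_a$.

Suppose next that $M_a>2\varepsilon$. Then $M_a/2\le r\le M_b\le CM_a$. Equation (11) gives $h(m_b)\ge cm$, while (12) gives $\int_{m_a}^{m_b}h\le C$. By (8), $(cm-1)\min(1,2|\tau|)\le C$.

In both cases $m\tau=O(1)$, and $t\ge cm$ by (8). It follows that $m^2\le(2+o(1))N$. By (1), each $\pi_j\phi(m_j)$ has the order of $F$, so $c\varepsilon/N\le\mathrm{ER}\le CF/m$. If $m^2\ge N$, this yields

$$
F\ge c\,\varepsilon/m. \tag{13}
$$

If $m^2<N$, then $F\ge c\sqrt\varepsilon$ and (13) again holds.

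**Step 4: $z\to0$.** The second equation in (10) reads

$$
\sum_j\pi_j\phi(m_j)\,L'(m_j)=(1+o(1))\,Sm. \tag{14}
$$

Since $L'$ is increasing, we obtain $L'(m_b)>0$ and $L'(m_a)\le C\varepsilon m/F\le Cm^2$. Where $g>0$, (9) gives $L'=Lg\ge cg^2e^{g^2/6}$. Hence $g(m_a)\le C\sqrt{\log m}$. As $g(m_b)>0$, (8) implies

$$
|g|\le C\sqrt{\log m}\quad\text{on }[m_a,m_b]. \tag{15}
$$

In particular $L(m_j)\sim\bar L:=L(m)$ for both $j$.

By (10) and (15), $S/(M_0+M_1)\to0$, and therefore $M_1/M_0\to1$. Since $M_1/M_0=e^{2z}L(m_1)/L(m_0)$, we conclude that $z\to0$.

Inequality (9) also gives $L'\le e^{4/t^2}L^2$. Substituting this in (14) yields

$$
Sm\le(2+o(1))\,F\bar L^2. \tag{16}
$$

**Step 5: the size of $z$.** For $i=0,1$ set

$$
A_i=\int x^i\cosh(\tau x)\,p_m\,dx,\qquad B_i=\int x^i\sinh(\tau x)\,p_m\,dx,
$$

and let $f=Fe^{-\tau^2/2}$. Equations (10) are

$$
A_0\sinh z-B_0\cosh z=\frac D{2f},\qquad A_1\cosh z-B_1\sinh z=\frac{Sm-D\tau}{2f}.
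$$

For any $\vartheta\in[0,1]$, adding $\vartheta\tau$ times the second equation to the first gives

$$
(A_0-\vartheta\tau B_1)\sinh z=\frac{D+\vartheta\tau(Sm-D\tau)}{2f}+(B_0-\vartheta\tau A_1)\cosh z. \tag{17}
$$

Here $A_0=\frac12\{L(m_0)+L(m_1)\}\sim\bar L$. Also $\tau B_1=\frac\tau2\{L'(m_0)-L'(m_1)\}=o(\bar L)$ by (15). We use (17) twice.

First, $p_m(x)$ is $e^{(m-t/2)x}$ times a positive even function. In $B_0$ and $\tau A_1$ we may therefore replace this exponential by $\sinh((m-t/2)x)$. The two integrands then have the same constant sign. Since $|\sinh y|\le|y|\cosh y$, there is a $\vartheta\in[0,1]$ with $B_0=\vartheta\tau A_1$. For this choice, (17) gives $|z|\le CS/(F\bar L)$. The negative half-line alone shows that $\bar L\ge c/m$. By (2),

$$
c\,\varepsilon/N\le\mathrm{AERB}(\mathrm{LR})\le C\varepsilon^2m/F .
$$

Thus $F\le C\varepsilon mN$. Together with $m^2\le(2+o(1))N$, this proves $m^2\sim2N$ and $F\le C\varepsilon m^3$.

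Second, take $\vartheta=1$. Since $(\log L)''\le1$, the centered moment generating function of $p_v/L(v)$ is at most $e^{s^2/2}$. Using (15) and $\cosh(\tau x)p_m=\frac12(p_{m_0}+p_{m_1})$, we get

$$
|B_0-\tau A_1|\le|\tau|^3\int|x|^3\cosh(\tau x)\,p_m\,dx\le C\bar L\,m^{-3}(\log m)^{3/2}.
$$

Because $m\tau\to-\lambda/2$ and $|D|\le S$, (17) now gives

$$
|z|\le\Big(1+\frac\lambda2+o(1)\Big)\frac{S}{2F\bar L}+O(m^{-5/2}).
$$

Multiply by $\sqrt{F/m}$ and apply (16) and $F\le C\varepsilon m^3$. The result is

$$
\sqrt{F/m}\,|z|\le\Big(1+\frac\lambda2+o(1)\Big)\frac{\sqrt\varepsilon}{\sqrt2\,m}.
$$

Squaring and using (2) and $m^2\sim2N$ completes the proof. □

## Appendix B. Proof of Lemma 3

In this model $m^2\sim2N$. It suffices to consider sequences of losses in $\mathcal C_0$ and minimizers whose excess error rate is $O(\varepsilon/m^2)$. By Lemma 1 and (2), these have

$$
t>0,\qquad z=O(m^{-3/2}),\qquad -m\tau=\lambda/2+o(1).
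$$

Put $W(x)=w(-x)=e^{tx}w(x)$. The function $W$ is positive and nondecreasing, while $e^{-tx}W(x)$ is nonincreasing. Hence $W$ is locally Lipschitz, with $0\le W'\le tW$ almost everywhere. Multiply the loss by a constant so that $E\,W(m_0+Z)=1$. Gaussian integration by parts gives

$$
\Omega:=E\,(m_0+Z)W(m_0+Z)=m_0+E\,W'(m_0+Z)\in[m_0,\ m_0+t].
$$

Let $\nu$ be the measure with density $wQ$. By (3), equations (4) become

$$
\int\tanh(\tilde z-\tau x)\,d\nu=-\varepsilon,\qquad \int x\,d\nu=\varepsilon\Omega. \tag{18}
$$

Put $u=t-m$. For $x>0$, the density of $\nu$ at $x$ and at $-x$ is, respectively,

$$
2\tilde F\cosh(\tilde z-\tau x)\,W(x)\,e^{-ux-x^2/2}\quad\text{and}\quad 2\tilde F\cosh(\tilde z+\tau x)\,W(x)\,e^{-mx-x^2/2}. \tag{19}
$$

Both hyperbolic cosines equal $(1+o(1))\cosh(\tau x)$, uniformly in $x$. We shall use the fact that reweighting a density by a nondecreasing function makes it stochastically larger. The aim is to bound the total mass of $\nu$, after which (18) forces $|z|$ to be large.

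**Step 1: $u\to\infty$.** Suppose $u\le K$ along a subsequence. Then $\Omega\le3m$, so (18) gives $\int\{m\tanh(\tilde z-\tau x)+x/3\}\,d\nu\le0$. The integrand is at least $x/4-Cm^{-1/2}$ for $x>0$, and at least $-C(1+|x|)$ for $x<0$. Therefore

$$
\int_{x>0}x\,d\nu\le Cm^{-1/2}\,\nu(0,\infty)+C\int_{x<0}(1+|x|)\,d\nu. \tag{20}
$$

On $(0,\infty)$, the density of $\nu$ is within a factor $1+o(1)$ of a nondecreasing function times $e^{-Kx-x^2/2}$. So the left side of (20) is at least $c\,\nu(0,\infty)$. By (19) and the same comparison,

$$
\int_{x<0}(1+|x|)\,d\nu\le2\int_{x>0}e^{-(m-K-1)x}\,d\nu\le\frac Cm\,\nu(0,\infty).
$$

These two bounds contradict (20).

**Step 2: moments of $\nu$.** Let $\omega=W(3m/4)$. The normalization of $W$ gives $\omega\le1+o(1)$. For $x\ge3m/4$ and $0\le i\le3$,

$$
x^ie^{x-x^2/2}\le Ce^{-m^2/5}\,\phi(x-m_0).
$$

Hence the region $|x|>3m/4$ contributes $O(Fe^{-m^2/5})$ to $\int|x|^i\,d\nu$. On the remaining region $W(|x|)\le\omega$. It follows from (19) that

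$$
\int_{x>0}x^i\,d\nu\le(2+o(1))\frac{i!\,F\omega}{u^{i+1}}+O(Fe^{-m^2/5}),\qquad 
\int_{x<0}|x|^i\,d\nu\le\frac{CF}{m^{i+1}}. \tag{21}
$$

Take $i=1$ and recall that $F=\varepsilon m^2$. By (18),

$$
\int_{x>0}x\,d\nu=\varepsilon\Omega+O(\varepsilon)=(1+o(1))\,\varepsilon\Omega. \tag{22}
$$

Comparing (21) with (22) and using $\Omega\ge m_0$ gives $u=O(\sqrt m)$. In particular $t\sim m$.

**Step 3: $\omega\Omega\le(1+o(1))m$.** We split $E\,W'(m_0+Z)$ according to the size of $W$. The set where $W\le\sqrt m$ contributes at most

$$
\phi(0)\int W'\,1\{W\le\sqrt m\}\,dx\le\sqrt m .
$$

On its complement, $W'\le tW\le(1+o(1))\,m\,(W-\omega)$. Moreover,

$$
E\,(W(m_0+Z)-\omega)_+\le1-\omega+\omega\,\Phi(3m/4-m_0)=1-\omega+o(1).
$$

Thus $\Omega\le(2-\omega+o(1))m$. The claim follows from $\omega(2-\omega)\le1$.

**Step 4: the mass of $\nu$.** Since $u\to\infty$, the density proportional to $e^{-ux-x^2/2}$ on $(0,\infty)$ has mean $(1+o(1))/u$. Stochastic comparison and (22) give

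$$
\nu(0,\infty)\le(1+o(1))\,u\,\varepsilon\Omega .
$$

Multiply this by the case $i=0$ of (21). By Step 3,

$$
\nu(0,\infty)^2\le(2+o(1))\,\varepsilon F\omega\Omega+o(\varepsilon^2)\le(2+o(1))\,\varepsilon^2m^3 .
$$

Since $\nu(-\infty,0)=O(\varepsilon m)$, we obtain $\nu(\mathbb R)\le(\sqrt2+o(1))\,\varepsilon m^{3/2}$.

**Step 5: conclusion.** Replace the hyperbolic tangent in (18) by its argument. By (21) and Step 4, the error is at most

$$
C|\tilde z|^3\nu(\mathbb R)+C|\tau|^3\int|x|^3\,d\nu=o(\varepsilon).
$$

Using $m_0\le\Omega\le3m$, we get

$$
-\tilde z\,\nu(\mathbb R)=\varepsilon\{1-\tau\Omega+o(1)\}\ge\varepsilon\{1+\lambda/2-o(1)\}.
$$

Hence $-z\ge(1+\lambda/2-o(1))/(\sqrt2\,m^{3/2})$. By (2), the excess error rate is at least

$$
(1+\lambda/2-o(1))^2\frac{\varepsilon}{2m^2}=(K_1-o(1))\frac\varepsilon N .\qquad\square
$$

## Appendix C. Proof of Lemma 6

In this model $m^2\sim2N$, so Lemma 5 applies. We first find the sign pattern of $T$.

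Since $T''$ changes sign once, $T$ has at most three zeros. For fixed $\xi$,

$$
T(m\xi)\to\tanh(\lambda\xi/2)-\xi\tanh(\lambda/2).
$$

This limit is positive at $\xi=-2$ and $\xi=1/2$, and negative at $\xi=-1/3$ and $\xi=2$. By (7), $T(-3/m)<0<T(3/m)$. The three zeros therefore lie in $(-2m,-m/3)$, $(-3/m,3/m)$ and $(m/2,2m)$. Call the largest $x_+$.

It follows that $T<0$ on $[-m/3,-3/m]$, that $T>0$ on $[3/m,x_+)$, and that $T<0$ on $(x_+,\infty)$. Since $T$ is concave on $[3/m,\infty)$, we also have $T\le-c$ on $[2m,\infty)$. We now treat three ranges of $y$.

**The range $y\le-m/3$.** For $x\le-m/3$ we have $T(x)\ge-1$ and $1-kx\ge1$, so $G'(x)\ge\varepsilon\phi(x+m_0)-Q(x)$. On this range,

$$
\frac{\phi(x+m_0)}{Q(x)}\ge\frac{\phi(x+m_0)}{\phi(|x|+m-1)}\ge e^{(2/3-o(1))m^2},
$$

whereas $\varepsilon=e^{-(1/2+o(1))m^2}$. Thus $G'>0$ there, and $G(y)>0$.

**The range $-m/3\le y\le x_+$.** By the sign pattern of $T$, the minimum of $G_c$ on this interval is attained at some $v/m$ with $|v|\le3$. For every $v$,

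$$
e^v\{m^2z+\gamma(v-1)\}\ge-\gamma e^{-m^2z/\gamma}\ge-\gamma e^b .
$$

Therefore (6) gives $G(y)\ge2\pi_1\varepsilon\{1-e^{b-2}-o(1)\}>0$.

**The range $y>x_+$.** Here $T<0$ and $1-kx\le1$. Since $G(\infty)=0$,

$$
G(y)\ge\int_y^\infty Q\,|T|\,dx-\varepsilon\,\Phi(-y-m_0)\ge c\,\Phi\big(m-1-\max(y,2m)\big)-\Phi(-y-m_0).
$$

Both arguments of $\Phi$ are negative. Because $y>m/2$, the first exceeds the second by at least $m/2-2$. The right side is therefore positive for large $m$, uniformly in $y$. □
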